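# Learning from Ergodic Data: One Trajectory, Two Trajectories, and the Choice of Model Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a countable class of hypotheses can be learned, under a bounded loss, from stationary ergodic data whose dependence is unknown. The learner observes $K$ independent trajectories of growing length and must eventually come within a prescribed $\epsilon$ of the least generalization error in the class. The marginal distribution ranges over any family on a standard Borel space that is closed under absolutely continuous changes of measure, such as the family of all distributions.

One trajectory suffices for every $\epsilon$ if and only if the least error is a continuous function of the distribution, in the topology of setwise convergence. Two suffice if and only if it is sequentially continuous. If two do not suffice, no fixed number does. All three cases occur. For distribution-free binary classification and bounded least squares regression, both conditions are equivalent to the universal Glivenko–Cantelli property.

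We also give a rule for choosing model complexity that uses only an ordering of the hypotheses and the disagreement between $K\ge2$ trajectories. Its limiting expected excess error is at most $1/(K+1)$ for every countable class. In distribution-free binary classification this is optimal within a factor of 12 for every countable class that is not universal Glivenko–Cantelli. Vanishing penalties fixed in advance can have limiting excess error arbitrarily close to 1 for every $K$.

## 1 Introduction

This paper characterizes the problems, with countably many hypotheses and bounded loss, that can be learned from ergodic data. It also develops a method of selecting model complexity that needs no information about the dependence in the data.

We use the terminology of Buescher and Kumar [1]. Labeled points $(x,y)\in S=X\times Y$ have an unknown distribution $P$ from a known family $\mathcal P$. A hypothesis $h\in\mathcal H$ has error $\mathrm{err}(P,h)=E_PL(h(x),y)$, where $L$ is a loss function. The aim is to approach
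$$\mathrm{opt}(P,\mathcal H)=\inf_{h\in\mathcal H}\mathrm{err}(P,h).$$
The average loss of $h$ on a sample $\vec s$ is its empirical error, $f_{\rm emp}[\vec s,h]$. We write $\mathcal P^*$ for the family of all distributions on $S$.

Buescher and Kumar make two points about independent samples. Some problems can be learned even though minimization of $f_{\rm emp}$ fails. Also, the complexity of a hypothesis can be chosen without an absolute measure of complexity, by taking simple candidates from one part of the data and testing them on another. They close by asking what happens without independence.

For stationary ergodic data, the two extremes are understood. Adams and Nobel [2] proved that empirical errors converge uniformly on countable classes of finite VC-dimension. Van Handel [3] showed that, among separable uniformly bounded classes, uniform convergence under every ergodic process holds exactly for the universal Glivenko–Cantelli classes. In the other direction, Nobel [4], building on [5], showed that no classification rule attains the Bayes error for every ergodic process. These results leave open which classes can be learned by procedures that do not rely on uniform convergence. With independent samples, every countable class can be.

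We answer this question, allowing the learner $K$ independent runs of the process. When $\mathcal P$ is closed under absolutely continuous changes of measure, the answer depends only on the function $P\mapsto\mathrm{opt}(P,\mathcal H)$. Every prescribed accuracy can be reached from one trajectory exactly when this function is continuous. It can be reached from two, or from any fixed larger number, exactly when the function is sequentially continuous. A procedure in the spirit of [1] succeeds in both cases.

For distribution-free classification and bounded least squares, we obtain a converse to the results of [2] and [3]. If any procedure learns a countable class from a fixed number of ergodic trajectories, then empirical error minimization learns it from one.

When a problem cannot be learned, we ask how much error must remain. For every countable class the remainder is at most $1/(K+1)$, and in distribution-free classification it is either zero or of order $1/K$. For one trajectory its largest possible value is exactly $1/e$. Letting the data determine the complexity is essential for the $1/(K+1)$ bound: sieves and vanishing penalties fixed in advance can fail completely.

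Section 2 states the characterization. Section 3 bounds the remaining error and treats classification and regression. Section 4 presents the complexity selection method and compares it with conventional ones. Section 5 lists some open questions. Most proofs are in the Appendix.

## 2 Learning from One or Two Trajectories

The first assumption below is in force throughout. The second is used where stated.

**Assumption 2.1.** *$X$ and $Y$ are standard Borel spaces, $\mathcal H=\{h_1,h_2,\ldots\}$ is countable, and each function $(x,y)\mapsto L(h(x),y)$ is measurable with values in $[0,1]$.*

**Assumption 2.2.** *If $P\in\mathcal P$ and $Q\ll P$ is a probability distribution, then $Q\in\mathcal P$.*

Assumption 2.2 holds for $\mathcal P^*$, for all distributions with a density relative to a given measure, and for all distributions whose labels are given without noise by a member of a given class. The enumeration of $\mathcal H$ is arbitrary. We call $h_i$ *simpler* than $h_j$ if $i<j$.

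The data are the first $m$ points of each of $K$ independent copies of a stationary ergodic process with values in $S$. A *learner* $g$ is a measurable, possibly randomized, mapping from such data to $\mathcal H$. We denote its output by $g_m$.

**Definition 2.1.** *The* error floor *of $(\mathcal P,\mathcal H)$ with $K$ trajectories is*
$$\phi_K(\mathcal P,\mathcal H)=\inf_g\ \sup\ \limsup_{m\to\infty}\ E\big[\mathrm{err}(P,g_m)-\mathrm{opt}(P,\mathcal H)\big],$$
*where the supremum is over all stationary ergodic processes whose marginal distribution $P$ lies in $\mathcal P$. The pair is* learnable from $K$ trajectories *if $\phi_K(\mathcal P,\mathcal H)=0$.*

As in the nonuniform learnability of [1], the length of data needed may depend on the process. Unlike that definition, ours lets the learner depend on the desired accuracy. The distinction disappears in the cases treated in Subsections 3.2 and 3.3.

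**Definition 2.2.** *The* setwise topology *is the weakest topology on distributions that makes $Q\mapsto Q(A)$ continuous for every measurable $A$. We call $(\mathcal P,\mathcal H)$* continuous*, or* sequentially continuous*, if $Q\mapsto\mathrm{opt}(Q,\mathcal H)$ has that property on $\mathcal P$ in this topology.*

Continuity says that, near each $P$, the least error is almost determined by the probabilities of finitely many events. Sequential continuity can be weaker, because the setwise topology need not be metrizable. As an infimum of continuous functions, $\mathrm{opt}(\cdot,\mathcal H)$ is always upper semicontinuous, so only sudden decreases matter.

The following procedure borrows from [1] the idea of testing simple candidates on separate data. Here the test serves only to locate an error level that can be trusted.

**Procedure 2.1.** *Learning from a confirmed error level.*

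*Fix $\epsilon>0$. Let $\vec s\,'$ and $\vec s\,''$ be two trajectories. If only one is available, set $\vec s\,''=\vec s\,'$.*

1. *For each level $b\in\{0,\epsilon,2\epsilon,\ldots\}$, let $h(b)$ be the simplest hypothesis with $f_{\rm emp}[\vec s\,',h]\le b$, if there is one.*
2. *Call $b$* confirmed *if $h(b)$ exists and $f_{\rm emp}[\vec s\,'',h(b)]\le b+\epsilon$.*
3. *Let $\hat b$ be the least confirmed level, and output $h(\hat b+2\epsilon)$.*

**Theorem 2.1.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(i) $(\mathcal P,\mathcal H)$ is learnable from one trajectory if and only if it is continuous.*

*(ii) For each $K\ge2$, $(\mathcal P,\mathcal H)$ is learnable from $K$ trajectories if and only if it is sequentially continuous.*

*When the respective condition holds, Procedure 2.1, run on one or two trajectories, has limiting expected excess error at most $3\epsilon$.*

Proof: See the Appendix.

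Our counterexamples are built from *sticky chains*. A sticky chain with law $w$ and rate $\theta$ starts from the distribution $w$ on a finite set. At each step it is redrawn from $w$ with probability $\theta$, and otherwise keeps its value. For $\theta>0$ it is mixing in the sense of ergodic theory. A countable product of independent mixing processes is mixing, as is any factor of such a product. All such processes are therefore ergodic.

The most delicate part of the theorem is necessity in (i). A discontinuity lets a slowly changing process make some hypothesis appear better than the optimum, but that hypothesis might still be nearly optimal. Lemma A.4 shows that such illusions cannot be harmless at every distribution.

Topological criteria for consistent inference go back to Le Cam and Schwartz [6]. For hypothesis testing, see Dembo and Peres [7] in the independent case and Nobel [8] in the ergodic case. Hanneke [9] obtains universal learning for very general input processes when the labels are deterministic or conditionally independent given the inputs. We place no such restriction on the labels.

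The next example shows that a second trajectory can be both necessary and sufficient.

**Example 2.1.**

Let $X=\prod_{j\ge1}\{1,\ldots,4^j\}$, $Y=\{0\}$, $L(z,y)=z$, and $\mathcal P=\mathcal P^*$. A finite or infinite string $a=(a_1,a_2,\ldots)$, with $a_j\le4^j$, *hits* the set
$$U_a=\{x:x_j=a_j\text{ for some }j\}.$$
The hypotheses are the indicators of the complements of $U_a$, for finite strings $a$.

Under the uniform product distribution $P$ we have $P(U_a)\le1/3$, so $\mathrm{opt}(P,\mathcal H)\ge2/3$. For any measurable $A$, approximation by cylinder sets gives $E|P(A\mid x_j)-P(A)|\to0$. Hence every setwise neighborhood of $P$ contains a distribution $P(\cdot\mid x_j=r)$, and the least error under that distribution is zero. The problem is not continuous.

Now let $Q_i\to P$ setwise, with $P$ arbitrary, and take any finite strings $a^i$. Sequential continuity will follow if
$$\limsup_i Q_i(U_{a^i})\le\sup_aP(U_a).\tag{1}$$
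The supremum is the same over finite and infinite strings. Lengthening a string only enlarges its set, so we may assume that the lengths $\ell_i$ increase. Pass to a subsequence that attains the upper limit and along which $a^i$ converges coordinatewise to a string $a^\infty$. Thin it further so that $a^i$ agrees with $a^\infty$ through coordinate $\ell_{i-1}$.

Fix $j$. Form an infinite string that follows $a^\infty$ through $\ell_j$ and follows $a^i$ on $(\ell_{i-1},\ell_i]$ for each $i>j$. Let $W_j$ be the set that it hits. Then $U_{a^i}\subseteq W_j\cup U_{a^\infty}$ for all $i>j$. By setwise convergence, the left side of (1) is at most
$$P(W_j)+P(U_{a^\infty}\setminus W_j).$$
The second term tends to zero as $j\to\infty$, which proves (1). Thus $\phi_1>0=\phi_2$. □

## 3 Bounds on the Error Floor

When sequential continuity fails in Theorem 2.1, the floor is positive for every $K$. We now examine its size.

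### 3.1 The General Case

**Theorem 3.1.** *Under Assumption 2.1, for every $\mathcal P$,*
$$\phi_1(\mathcal P,\mathcal H)\le\frac1e,\qquad \phi_K(\mathcal P,\mathcal H)\le\frac1{K+1}\quad(K\ge2).$$
*There is a countable class of 0/1-valued hypotheses for which, under 0/1 loss, $\phi_1(\mathcal P^*,\mathcal H)=1/e$.*

Proof: See the Appendix.

Neither bound involves the richness of $\mathcal H$. The second has order $1/K$ rather than $1/\sqrt K$, even with noisy labels. The constant $1/e$ arises from the game that Bergemann and Schlag [10] solved for a seller who does not know a buyer's valuation. Our proof shows that ergodic processes can force a learner to play that game.

### 3.2 The 0/1-Valued, Distribution-Free Case

A class is *universal Glivenko–Cantelli* if its empirical means converge uniformly, almost surely, under independent sampling from each distribution. We use the following part of Theorem 1.3 of van Handel [3].

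**Lemma 3.1.** *For a countable, uniformly bounded class of measurable functions on a standard Borel space, the following are equivalent.*

*(a) The class is universal Glivenko–Cantelli.*

*(b) For every distribution $\mu$ and $\epsilon>0$, it is covered by finitely many brackets $\{h:l\le h\le u\}$ with $\int(u-l)\,d\mu\le\epsilon$.*

*(c) It is totally bounded in $L^1(\mu)$ for every distribution $\mu$.*

*For a 0/1-valued class, these conditions fail exactly when the class contains a sequence $(h^{(i)})_{i\ge0}$ for which $x\mapsto(h^{(i)}(x))_{i\ge0}$ takes every value in $\{0,1\}^{\{0,1,\ldots\}}$.*

Below, empirical error minimization means minimization of $f_{\rm emp}$ to within a tolerance that tends to zero.

**Theorem 3.2.** *Let $\mathcal H$ be a countable class of measurable 0/1-valued hypotheses, with $Y=\{0,1\}$ and 0/1 loss.*

*(i) If $\mathcal H$ is universal Glivenko–Cantelli, the excess error of empirical error minimization tends to zero almost surely for every stationary ergodic process.*

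*(ii) Otherwise, for every $K\ge1$,*
$$\frac1{12(K+1)}\le\phi_K(\mathcal P^*,\mathcal H)\le\frac1{K+1}.$$
*The lower bound holds even for learners that may output any measurable classifier.*

Proof: See the Appendix. Part (i) is a known consequence of [3].

For instance, let $\mathcal H$ consist of the indicators of finite unions of rational intervals in $[0,1]$. This class is not universal Glivenko–Cantelli, and $\mathrm{opt}(P,\mathcal H)$ is the Bayes error. The case $K=1$ recovers Nobel's impossibility theorem for classification [4]. For general $K$, the theorem determines within a constant factor how close to the Bayes error one can come.

### 3.3 The Real-Valued, Distribution-Free Case

**Theorem 3.3.** *Let $\mathcal H$ be a countable class of measurable $[0,1]$-valued hypotheses, with $Y=[0,1]$ and $L(z,y)=(z-y)^2$. The following are equivalent.*

*(i) $(\mathcal P^*,\mathcal H)$ is learnable from $K$ trajectories for some $K$.*

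*(ii) $\mathcal H$ is universal Glivenko–Cantelli.*

*(iii) The excess error of empirical error minimization tends to zero almost surely for every stationary ergodic process.*

Proof: See the Appendix.

## 4 Choice of Model Complexity

We turn to the procedure behind the bound $1/(K+1)$. Let $\mathcal H$ be the union of nested classes $\mathcal H^1\subseteq\mathcal H^2\subseteq\cdots$. One may always take $\mathcal H^k=\{h_1,\ldots,h_k\}$.

### 4.1 Some Conventional Methods

Constrained complexity methods, or sieves, minimize $f_{\rm emp}$ over $\mathcal H^{k(m)}$ for a prescribed sequence $k(m)\to\infty$. Penalty methods add a prescribed term to $f_{\rm emp}$. Both have been extended to dependent data under assumptions on the rate of mixing; see White [11] and Meir [12]. Steinwart, Hush and Scovel [13] need only a law of large numbers for support vector machines, but in that generality their regularization sequence depends on the process.

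Penalties can also be computed from the data. For independent samples, Lugosi and Nobel [14] use empirical covers, and Bartlett, Boucheron and Lugosi [15] use the maximal discrepancy between two halves of the sample. Our penalty is closest to the latter. Those analyses add a term that grows with $k$, to pay for a union bound over the classes. If whole trajectories are treated as the independent observations, such a term does not vanish as $m$ grows. We must therefore avoid the union bound.

Tu, Frostig and Soltanolkotabi [16] showed the value of independent trajectories for linear regression. Their results concern a different regime, in which the number of trajectories is compared with the dimension.

### 4.2 Learning from the Disagreement between Trajectories

**Procedure 4.1.** *Complexity selection from $K\ge2$ trajectories of length $m$.*

1. *Let $V_i(h)$ be the empirical error of $h$ on trajectory $i$, and let $\bar V(h)$ be the average of $V_1(h),\ldots,V_K(h)$.*
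2. *For each $k$, let*
$$D_k=\max_{1\le i,l\le K}\ \sup_{h\in\mathcal H^k}|V_i(h)-V_l(h)|.$$
3. *Choose $k$ and $h\in\mathcal H^k$ to minimize $\bar V(h)+2D_k$ to within $1/m$, and output $g_m=h$.*

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, that the $K\ge2$ trajectories are independent and identically distributed, and that each of their points has distribution $P$. Then, for every $m$,*
$$E\sup_k\Big(\sup_{h\in\mathcal H^k}|\bar V(h)-\mathrm{err}(P,h)|-2D_k\Big)_+\le\frac1{K+1}.\tag{2}$$
*Consequently, Procedure 4.1 satisfies*
$$E\,\mathrm{err}(P,g_m)\le\inf_k\big\{\mathrm{opt}(P,\mathcal H^k)+2ED_k\big\}+\frac1{K+1}+\frac1m.\tag{3}$$

Proof: See the Appendix.

For a stationary ergodic process, $ED_k\to0$ as $m\to\infty$ whenever $\mathcal H^k$ is finite. By Lemma 3.1(b), the same holds whenever the loss functions of $\mathcal H^k$ form a universal Glivenko–Cantelli class. If this is so for every $k$, the limiting expected excess error is at most $1/(K+1)$. In particular, the procedure handles nested countable VC classes without knowing their dimensions or the speed of convergence of the process.

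### 4.3 A Comparison with Penalties Fixed in Advance

Consider any method that minimizes $\bar V(h)+\mathrm{pen}(m,h)$ to within a vanishing tolerance. Assume that $\mathrm{pen}(m,h)\in[0,\infty]$ is nonrandom and tends to zero for each $h$. This includes every sieve with $k(m)\to\infty$.

**Example 4.1.**

Let $X=\{0,1\}\times\mathbb N^{\mathbb N}$, with coordinates $x_0,x_1,\ldots$. Take all labels to be zero and use 0/1 loss. The hypotheses are $h_*(x)=x_0$ and
$$h_{j,A}(x)=1\{x_j\notin A\},\qquad j\ge1,\quad |A|\le j.$$

Fix $K$, a method of the above form, and $\eta\in(0,1/2)$. Let $I_j=\{1,\ldots,\lceil j/\eta\rceil\}$. Choose $m_j\uparrow\infty$ so that $\mathrm{pen}(m_j,h_{j,A})\le1/j$ for all $A\subseteq I_j$ with $|A|\le j$. Let the coordinates evolve independently. The values of $x_0$ are independent Bernoulli variables with mean $\eta$, and $x_j$ is a sticky chain with uniform law on $I_j$ and rate $1/(jm_j)$. Then $h_*$ has error $\eta$, and every other hypothesis has error at least $1-\eta$.

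For $j\ge K$, with probability at least $1-K/j$, the coordinate $x_j$ is constant on each trajectory up to time $m_j$. Some $h_{j,A}$ then has penalized empirical error at most $1/j$. Meanwhile, $\bar V(h_*)\to\eta$. The probability that the method selects $h_*$ at time $m_j$ therefore tends to zero.

Thus the upper limit of its expected excess error is at least $1-2\eta$, however large $K$ is. On the same problem, Procedure 4.1 with finite classes $\mathcal H^k$ has upper limit at most $1/(K+1)$. □

## 5 Concluding Remarks

Under Assumptions 2.1 and 2.2, a learning problem with ergodic data needs one trajectory, two trajectories, or a number that grows without bound as the accuracy improves. The continuity of the least error decides among these cases. For every countable class, order $1/\epsilon$ sufficiently long trajectories give expected excess error $\epsilon$, using only an ordering of the hypotheses.

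Several questions remain. Procedure 2.1 is given $\epsilon$, and for general losses we have not characterized when one learner works for every $\epsilon$. The largest possible floor is determined exactly only for $K=1$. Finally, countability is used in an essential way to discard exceptional null sets. For uncountable classes, the empirical covers of [1] may provide the appropriate replacement.

## Appendix

We write $f_h(x,y)=L(h(x),y)$ and $\mu f=\int f\,d\mu$. For a finite positive measure $\mu$, set
$$\psi(\mu)=\inf_{h\in\mathcal H}\mu f_h,\qquad \mathrm{exc}(\mu,h)=\mu f_h-\psi(\mu).$$
The *conflict* between two measures is
$$c(\mu,\nu)=\inf_{h\in\mathcal H}\big\{\mathrm{exc}(\mu,h)+\mathrm{exc}(\nu,h)\big\}.$$
The norm $\|\mu-\nu\|$ is the total mass of $|\mu-\nu|$. In this norm $\psi$ is 1-Lipschitz, and $c$ is 2-Lipschitz in each argument.

All partitions are finite and measurable. For a partition $\pi$, let
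$$\mathcal N(\mu,\pi)=\{\nu\ge0:\ \nu\ll\mu,\ \nu(A)=\mu(A)\text{ for all }A\in\pi\}.$$
These sets shrink as $\pi$ is refined. Define
$$\omega(\mu)=\inf_\pi\sup_{\nu\in\mathcal N(\mu,\pi)}\big[\psi(\mu)-\psi(\nu)\big],\qquad \kappa(\mu)=\inf_\pi\sup_{\nu\in\mathcal N(\mu,\pi)}c(\mu,\nu).$$
Both are nonnegative and positively homogeneous.

### Proof of Theorem 2.1

We need four lemmas. The first converts conflicts into lower bounds.

**Lemma A.1.** *Let $P\in\mathcal P$, $K\ge1$, and $\gamma>0$. Suppose that for every partition $\pi$ and $\eta>0$ there are finitely many distributions $Q_r$ and weights $w_r>0$, summing to one, such that*
$$\Big\|\sum_rw_rQ_r-P\Big\|\le\eta,\qquad \max_r\sum_{A\in\pi}|Q_r(A)-P(A)|\le\eta,\tag{4}$$
$$\sum_rw_r^K\big(c(P,Q_r)-\gamma\big)_+\ge\gamma.\tag{5}$$
*Then, under Assumption 2.2, $\phi_K(\mathcal P,\mathcal H)\ge\gamma$.*

*The same bound holds for learners with outputs in a larger class $\mathcal G$, with excess error still measured against $\mathcal H$, provided that the infimum in $c$ is taken over $\mathcal G$ and $\mathrm{exc}(P,\cdot)\ge0$ on $\mathcal G$.*

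**Proof of Lemma A.1**

*Step 1: independent hidden variables.* Let $\xi$ have law $P$. We construct, jointly with $\xi$, mutually independent finite-valued variables $R_1,R_2,\ldots$ such that
$$\sum_rw_{j,r}^K\big(c(P,P_{j,r})-\gamma\big)_+\ge\gamma-10/j.\tag{6}$$
Here $w_{j,r}=\Pr(R_j=r)$, and $P_{j,r}$ is the law of $\xi$ given $R_j=r$.

Suppose that $W=(R_1,\ldots,R_{j-1})$ has been constructed, and put $\eta=1/j$. Since $W$ takes finitely many values, there is a partition $\pi$ on each cell of which the conditional law of $W$ given $\xi$ varies by at most $\eta$ in norm. Take $Q_r,w_r$ satisfying (4) and (5). If $\xi$ were drawn from $Q_r$, with this conditional law unchanged, the law of $W$ would change by at most $3\eta$.

Let $\Lambda$ be the law of a pair $(\xi',R')$ in which $R'$ has law $w$ and $\xi'$ has conditional law $Q_{R'}$. Given $\xi$, and independently of $W$, draw $\tilde R$ from the conditional law of $R'$ given $\xi'=\xi$. By (4), the law of $(\xi,\tilde R)$ is within $\eta$ of $\Lambda$. Hence the law of $(W,\tilde R)$ is within $4\eta$ of the product of the law of $W$ and $w$.

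A maximal coupling, performed conditionally on $W$, now gives a variable $R_j$ with law $w$, independent of $W$, such that $\Pr(R_j\ne\tilde R)\le2\eta$. The law of $(\xi,R_j)$ is within $5\eta$ of $\Lambda$. Equivalently,
$$\sum_rw_r\|P_{j,r}-Q_r\|\le5\eta.$$
Together with (5), this gives (6). Each step preserves the joint law already constructed, so the whole sequence exists. Also $P_{j,r}\ll P$, and hence $P_{j,r}\in\mathcal P$.

*Step 2: a family of processes.* Let $\Gamma$ be a regular conditional law of $\xi$ given $(R_1,R_2,\ldots)$. For $\theta\in\prod_j[0,2^{-j}]$, run independent sticky chains $(R_{j,t})_{t\ge1}$ with laws $(w_{j,r})_r$ and rates $\theta_j$. At time $t$, use fresh randomness to draw an observation from $\Gamma(\cdot\mid R_{1,t},R_{2,t},\ldots)$.

If $\theta\in\Theta:=\prod_j(0,2^{-j}]$, the observations are stationary and ergodic with marginal $P$. If $\theta_j=0$ and all other rates are positive, chain $j$ never moves. Conditionally on its value being $r$, the observations are then stationary and ergodic with marginal $P_{j,r}$.

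The data for two rate vectors can be coupled so that they differ with probability at most $Km\sum_j|\theta_j-\theta'_j|$. For any learner, the function
$$\rho_m(\theta)=E_\theta\,\mathrm{exc}(P,g_m)$$
is therefore continuous on $\prod_j[0,2^{-j}]$ in the product topology. The distribution $P$ in this expression is held fixed, even when a rate is zero.

*Step 3: a category argument.* Suppose that a learner has limiting expected excess error at most $v<\gamma$ for every admissible process. Fix $v'\in(v,\gamma)$. The closed sets
$$F_N=\{\theta\in\Theta:\rho_m(\theta)\le v'\text{ for all }m\ge N\}$$
cover the Polish space $\Theta$. By Baire's theorem, some $F_N$ contains a nonempty basic open set. Such a set restricts only finitely many coordinates. Take a point of it, choose an unrestricted coordinate $j$, and let $\theta_j$ decrease to zero. By continuity, the resulting vector satisfies $\rho_m(\theta)\le v'$ for all $m\ge N$.

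At this vector, chain $j$ has the value $r$ in all $K$ trajectories with probability $w_{j,r}^K$. On that event the learner sees $K$ independent copies of an ergodic process with marginal $P_{j,r}$. Its conditional expected excess error under $P_{j,r}$ thus has upper limit at most $v$. By the definition of conflict, its conditional expected excess error under $P$ has lower limit at least $(c(P,P_{j,r})-v)_+$. The remaining events contribute nonnegatively, so (6) gives
$$v'\ge\sum_rw_{j,r}^K\big(c(P,P_{j,r})-v\big)_+\ge\gamma-10/j.$$
This is false for large $j$. □

**Lemma A.2.** *If a set $\mathcal Q$ of distributions, all absolutely continuous with respect to $P$, meets every $\mathcal N(P,\pi)$, then $P$ lies in the norm closure of the convex hull of $\mathcal Q$.*

**Proof of Lemma A.2**

Otherwise, separation in $L^1(P)$ gives a bounded function $u$ with $\sup_{Q\in\mathcal Q}Qu<Pu$. Approximate $u$ uniformly, to within a third of this gap, by a function that is constant on the cells of a partition $\pi$. Any $Q\in\mathcal Q\cap\mathcal N(P,\pi)$ then gives a contradiction. □

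**Lemma A.3.** *If $\omega(P)=0$, then $\psi$ is setwise continuous at $P$ as a function on $\mathcal P^*$. Under Assumption 2.2, $(\mathcal P,\mathcal H)$ is continuous if and only if $\omega(P)=0$ for all $P\in\mathcal P$.*

**Proof of Lemma A.3**

For a cell $A$ of positive probability, let $l_A(h)$ be the $P$-essential infimum of $f_h$ on $A$. Set $l_A(h)=0$ on null cells. By concentrating the mass of each cell where $f_h$ is near this infimum, we obtain
$$\inf_{\nu\in\mathcal N(P,\pi)}\psi(\nu)=\inf_h\sum_{A\in\pi}P(A)l_A(h).\tag{7}$$

Suppose that $\omega(P)=0$, and choose $\pi$ so that (7) is at least $\psi(P)-\epsilon$. Let $B$ be the union, over all $h$ and $A\in\pi$, of the sets $A\cap\{f_h<l_A(h)\}$. Since $\mathcal H$ is countable, $P(B)=0$. Every distribution $Q$ satisfies
$$\psi(Q)\ge\inf_h\sum_AQ(A\setminus B)l_A(h)\ge\psi(P)-\epsilon-\sum_A|Q(A\setminus B)-P(A\setminus B)|.$$
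This proves lower semicontinuity at $P$, and upper semicontinuity always holds.

Conversely, every setwise neighborhood of $P\in\mathcal P$ contains some $\mathcal N(P,\pi)$, and this set lies in $\mathcal P$. Continuity on $\mathcal P$ therefore implies $\omega(P)=0$. □

**Lemma A.4.** *If $\kappa(\mu)=0$ for every finite positive measure $\mu\ll P$, then $\omega(P)=0$.*

**Proof of Lemma A.4**

All measures in this proof are finite, positive, and absolutely continuous with respect to $P$. Call a measure *simple* if its density takes finitely many values.

*Step 1.* We claim that, for any $\mu,\sigma$ and $\epsilon>0$, there is a partition $\pi$ such that
$$\psi(\mu+\sigma)-\psi(\nu+\sigma)\le\omega(\mu)+\epsilon\quad\text{for all }\nu\in\mathcal N(\mu,\pi).\tag{8}$$

Fix an integer $N$ and $\eta>0$, and put $t_j=j/N$. If $\nu\in\mathcal N(\mu,\pi)$, then $\nu+t_j\sigma\in\mathcal N(\mu+t_j\sigma,\pi)$. By taking a common refinement, choose $\pi$ so that every such $\nu$ satisfies
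$$\psi(\mu)-\psi(\nu)\le\omega(\mu)+\eta,\qquad c(\mu+t_j\sigma,\nu+t_j\sigma)<\eta\quad(0\le j\le N).$$
For a given $\nu$, there is then a loss function $f_j$ from the class with excess less than $\eta$ under both $\mu+t_j\sigma$ and $\nu+t_j\sigma$. Consequently,
$$\psi(\mu+t_{j+1}\sigma)-\psi(\mu+t_j\sigma)\le\sigma f_j/N+\eta,$$
$$\psi(\nu+t_{j+1}\sigma)-\psi(\nu+t_j\sigma)\ge\sigma f_{j+1}/N-\eta.$$
Subtract and sum over $j$. The terms involving $\sigma f_j$ telescope, leaving
$$\psi(\mu+\sigma)-\psi(\nu+\sigma)\le\omega(\mu)+(2N+1)\eta+\sigma(S)/N.$$
Choosing first $N$ and then $\eta$ proves (8).

*Step 2.* We show that, for simple measures $\mu_1,\ldots,\mu_n$ with sum $\mu$,
$$\omega(\mu)\le\sum_r\omega(\mu_r).\tag{9}$$

Fix $\epsilon>0$. Choose $\pi$ fine enough that each $d\mu_r/d\mu$ is constant on its cells, that $c(\mu,\nu)<\epsilon$ on $\mathcal N(\mu,\pi)$, and that (8) holds for each pair $(\mu_r,\mu-\mu_r)$.

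Given $\nu\in\mathcal N(\mu,\pi)$, put $\nu_r=(d\mu_r/d\mu)\,\nu$. Then $\nu=\sum_r\nu_r$ and $\nu_r\in\mathcal N(\mu_r,\pi)$. Take a loss function $f$ from the class with excess less than $\epsilon$ under both $\mu$ and $\nu$. Its near optimality under $\mu$, together with (8), gives
$$(\mu_r-\nu_r)f=\mu f-(\nu_r+\mu-\mu_r)f\le\psi(\mu)+\epsilon-\psi(\nu_r+\mu-\mu_r)\le\omega(\mu_r)+2\epsilon.$$
Its near optimality under $\nu$ then gives
$$\psi(\mu)-\psi(\nu)\le(\mu-\nu)f+\epsilon\le\sum_r\omega(\mu_r)+(2n+1)\epsilon.$$
This proves (9).

*Step 3.* Fix $\eta>0$. Choose $\pi_0$ so that $\psi\ge\psi(P)-\omega(P)-\eta$ on $\mathcal N(P,\pi_0)$. Let $\mathcal Q$ consist of the simple $Q\in\mathcal N(P,\pi_0)$ with
$$\psi(Q)<\psi(P)-\omega(P)+\eta.$$
This set meets $\mathcal N(P,\pi)$ for every $\pi$. Indeed, we may assume that $\pi$ refines $\pi_0$. The definition of $\omega$ supplies a member of $\mathcal N(P,\pi)$ satisfying the strict inequality. Averaging its density over the cells of a sufficiently fine refinement of $\pi$ makes it simple and preserves that inequality.

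For $Q\in\mathcal Q$ we have $\mathcal N(Q,\pi_0)\subseteq\mathcal N(P,\pi_0)$, and therefore $\omega(Q)\le2\eta$. Lemma A.2 gives a finite convex combination $\bar Q$ of members of $\mathcal Q$ with $\|\bar Q-P\|\le\eta$. By (9) and homogeneity, $\omega(\bar Q)\le2\eta$.

Finally, if the density of $\bar Q$ is constant on the cells of $\pi$, then (7) holds with $\bar Q$ in place of $P$ and with the same numbers $l_A(h)\in[0,1]$. Every partition has a refinement of this kind, so $|\omega(P)-\omega(\bar Q)|\le2\|P-\bar Q\|$. Thus $\omega(P)\le4\eta$, and $\eta$ was arbitrary. □

We now prove the theorem.

*Sufficiency in (i) and (ii).* Fix a process with marginal $P$, and first consider a level $b>\psi(P)$. Some $h_j$ has error less than $b$. Apply the ergodic theorem to $h_1,\ldots,h_j$. Almost surely, for all large $m$,
$$h(b)\text{ exists},\qquad \mathrm{err}(P,h(b))\le b,\qquad b\text{ is confirmed}.\tag{10}$$

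Next consider a level with $b+\epsilon<\psi(P)$. We show that its probability of being confirmed tends to zero. Let $P_m$ denote the empirical distribution of one trajectory.

In case (i), Lemma A.3 shows that $\psi$ is continuous at $P$ among all distributions. By the ergodic theorem, $P_m$ eventually enters and stays in any given setwise neighborhood of $P$, almost surely. Hence $\psi(P_m)>b$ eventually, and $h(b)$ does not exist.

In case (ii), the two trajectories are independent, so it suffices to prove
$$\sup_h\Pr\big(P_mf_h\le b+\epsilon\big)\to0.\tag{11}$$
If (11) fails, there are $m_i\to\infty$ and hypotheses whose corresponding events $E_i$ have probability at least some $p>0$. Define $Q_i(A)=E[P_{m_i}(A)\mid E_i]$. Then $Q_i\le P/p$, so $Q_i\in\mathcal P$. For each measurable $A$,
$$|Q_i(A)-P(A)|\le p^{-1}E|P_{m_i}(A)-P(A)|\to0.$$
Yet $\psi(Q_i)\le b+\epsilon<\psi(P)$, contrary to sequential continuity.

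Only finitely many levels are relevant. In both cases, therefore, $\psi(P)-\epsilon\le\hat b\le\psi(P)+\epsilon$ with probability tending to one. Applying (10) at the level $\hat b+2\epsilon$ bounds the excess error by $3\epsilon$ with probability tending to one. The bound in expectation follows because the loss is bounded.

*Necessity in (i).* Suppose that $\kappa(P)>2\gamma>0$ for some $P\in\mathcal P$. For any $\pi$, the set
$$\{Q\in\mathcal N(P,\pi):c(P,Q)>2\gamma\}$$
meets every $\mathcal N(P,\pi')$. Lemma A.2 then supplies mixtures satisfying (4) and (5) with $K=1$, so $\phi_1\ge\gamma$.

Thus $\phi_1=0$ forces $\kappa=0$ on $\mathcal P$. By Assumption 2.2 and homogeneity, Lemma A.4 applies at every $P\in\mathcal P$. Lemma A.3 gives continuity.

*Necessity in (ii).* Suppose that sequential continuity fails. By upper semicontinuity, there are $P\in\mathcal P$, $\beta>0$, and $Q_i\to P$ setwise with $\psi(Q_i)\le\psi(P)-2\beta$.

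We first arrange that the $Q_i$ have bounded densities. There is an $M_0$ with
$$\limsup_i\,(Q_i-M_0P)^+(S)\le\beta/2.$$
Otherwise we could choose $i_k\uparrow\infty$ and sets $A_k$ with $Q_{i_k}(A_k)\ge\beta/2+2^kP(A_k)$. Then $B_l=\bigcup_{k>l}A_k$ would satisfy $P(B_l)\le2^{-l}$, while setwise convergence would give $P(B_l)\ge\beta/2$ for every $l$.

Let $q_i$ be the density of $Q_i\wedge M_0P$ with respect to $P$. Along a subsequence, $q_i$ converges weakly in $L^2(P)$ to some $q$, with $0\le q\le1$ and $Pq\ge1-\beta/2$. The measures $(q_i+1-q)P$ converge setwise to $P$, and their values of $\psi$ are at most $\psi(Q_i)+\beta/2$. Normalize them, discard finitely many, and rename them $Q_i$. For a constant $M\ge1$ we now have
$$Q_i\le MP,\qquad Q_i\to P\text{ setwise},\qquad\psi(Q_i)\le\psi(P)-\beta.\tag{12}$$

We next change $P$ slightly so that all nearly optimal loss functions are close together. The device is a quadratic perturbation, as in smooth variational principles [17]. Put $t=\beta/4$ and $\eta=t\beta^2/(64M^2)$. Choose a loss function $f^*$ that minimizes $Pf-(t/2)Pf^2$ over the class to within $\eta$. Set
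$$P'=(1-tf^*)P,\qquad Q_i'=(1-tf^*)Q_i.$$
For a hypothesis $h$, let $d=\|f_h-f^*\|_{L^2(P)}$. Expanding the square in the definition of $f^*$ gives
$$\mathrm{exc}(P',h)\ge P'(f_h-f^*)\ge td^2/2-\eta.$$
Also, $Q_i'f^*\to P'f^*\ge\psi(P)-t$, whereas $\psi(Q'_i)\le\psi(P)-\beta$. For all large $i$ and all $h$, it follows that
$$\mathrm{exc}(Q'_i,h)\ge\beta/2-Md.$$
If $d\ge\beta/(4M)$, the first excess is at least $\eta$. Otherwise the second is at least $\beta/4\ge\eta$. Both are nonnegative, so $c(P',Q'_i)\ge\eta$.

Let $\hat P$ and $\hat Q_i$ be the normalizations of $P'$ and $Q_i'$. Their original masses lie in $[3/4,1]$. Hence $c(\hat P,\hat Q_i)\ge\eta$, $\hat Q_i\le2M\hat P$, and $\hat Q_i\to\hat P\in\mathcal P$ setwise. With $w=1/(2M)$, write
$$\hat P=w\hat Q_i+(1-w)\tilde Q_i.$$
The $\tilde Q_i$ are distributions and also converge setwise to $\hat P$. For large $i$, these mixtures satisfy (4) for any given partition and tolerance. They satisfy (5) with $\gamma=\eta w^K/(1+w^K)$. Lemma A.1 gives $\phi_K>0$ for every $K$. □

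### Proof of Theorem 3.1

The bound for $K\ge2$ follows from Theorem 4.1 with $\mathcal H^k=\{h_1,\ldots,h_k\}$.

For $K=1$, call $1-\mathrm{err}(P,h)$ the *accuracy* of $h$, and let $a=1-\psi(P)$. Draw $u$ with density $1/u$ on $[1/e,1]$. Output the simplest hypothesis with empirical error at most $1-u$, or $h_1$ if there is none. If $u<a$, the argument for (10) shows that the output eventually has accuracy at least $u$. By Fatou's lemma, the lower limit of the expected accuracy is at least $(a-1/e)_+$. Thus $\phi_1\le1/e$.

For the matching example, let $X=[0,1]\times\mathbb N^{\mathbb N}$. Let $(u_j)$ list each rational in $(0,1]$ infinitely often. Define $h_{j,r}(x)=0$ if $x_j=r$ and $x_0\le u_j$, and $h_{j,r}(x)=1$ otherwise.

We use processes whose labels are all zero and whose coordinates are independent. The values of $x_0$ are independent and uniform. Each $x_j$ is a sticky chain with uniform law on $\{1,\ldots,M\}$ and rate $\theta_j\in[0,2^{-j}]$. If $\theta_j>0$, every $h_{j,r}$ has accuracy at most $1/M$. If chain $j$ is frozen at $r$, then $h_{j,r}$ has accuracy $u_j$.

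Suppose that a learner has limiting expected excess error less than $v$ for every ergodic process. Fix $J$, and put $z=v+1/M$. We choose distinct coordinates $j_1,\ldots,j_J$ successively, with $u_{j_i}=i/J$. Let $p_i(m,\theta)$ be the probability that the learner outputs $h_{j_i,r}$, where $r$ is the initial value of chain $j_i$. As in Lemma A.1, this is continuous in $\theta$.

Let $\Theta_k$ be the set of rate vectors that vanish exactly at $j_1,\ldots,j_k$. For $\theta\in\Theta_k$, condition on the values of the frozen chains. This gives finitely many ergodic processes, each with best accuracy at least $k/J$. Averaging the learner's guarantee over them shows that, for all large $m$,
$$T_k:=\sum_{i\le k}\frac iJ\,p_i(m,\theta)\ge\Big(\frac kJ-z\Big)_+.\tag{13}$$

By Baire's theorem, every nonempty open subset of $\Theta_k$ contains a nonempty basic open set $O_k$ on which (13) holds for all $m$ beyond a common threshold. By continuity, it also holds on the closure of $O_k$ in $\prod_j[0,2^{-j}]$. Choose $j_{k+1}$ among the coordinates that $O_k$ leaves unrestricted. Setting that coordinate to zero turns $O_k$ into an open subset of $\Theta_{k+1}$ contained in the closure of $O_k$. Continue inside this subset.

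At the end we obtain one $\theta$ and one $m$ for which (13) holds for every $k\le J$. With $T_0=0$,
$$1\ge\sum_{k=1}^Jp_k=\sum_{k=1}^J\frac Jk(T_k-T_{k-1}).$$
Summation by parts shows that the last expression is increasing in each $T_k$. Substitute (13) and let $J\to\infty$. If $z<1$, this gives
$$1\ge\int_z^1\frac{du}u.$$
Thus $z\ge1/e$. Since $M$ is arbitrary, $v\ge1/e$. □

### Proof of Theorem 3.2

For binary values the 0/1 loss equals $(z-y)^2$. If $0\le l\le h\le u\le1$ and $y\in[0,1]$, then
$$\big|(h(x)-y)^2-(l(x)-y)^2\big|\le2\big(u(x)-l(x)\big).$$
Lemma 3.1(b) therefore gives finitely many brackets of any prescribed size for the loss functions. Applying the ergodic theorem to their endpoints shows that empirical errors converge uniformly, almost surely. This proves (i).

The upper bound in (ii) follows from Theorem 3.1. For the lower bound, take the sequence $(h^{(i)})_{i\ge0}$ of Lemma 3.1, and put $\delta=1/(K+1)$ and $w=1-\delta$. A Borel surjection between standard Borel spaces has a universally measurable right inverse, by the Jankov–von Neumann theorem [18, Theorem 18.1]. Hence there is a distribution $\mu$ on $X$ under which $h^{(0)}=0$ and $h^{(1)},h^{(2)},\ldots$ are independent Bernoulli variables with mean $\delta$.

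Under $P$, let $x$ have law $\mu$, and let $y$ be independent of $x$ with $P(y=1)=1/3$. Then $h^{(0)}$ is a Bayes classifier, so every classifier has nonnegative excess error. For $i\ge1$, define $Q_i$ by the density
$$q_i(x,y)=\begin{cases}1/w,&y=h^{(i)}(x),\\ 0,&y=0,\ h^{(i)}(x)=1,\\ (1-2\delta)/w^2,&y=1,\ h^{(i)}(x)=0.\end{cases}$$
Conditionally on $y$, the $q_i$ are independent and have mean one. The functions $q_i-1$ are thus bounded and orthogonal in $L^2(P)$, so $Q_i\to P$ setwise. Since $wq_i\le1$, we can write $P=wQ_i+\delta\tilde Q_i$, where the distributions $\tilde Q_i$ also converge to $P$.

Under $Q_i$, the hypothesis $h^{(i)}$ is a Bayes classifier. For any measurable classifier $h$, let $a=\mu(h=1\mid h^{(i)}=1)$. Counting only the excess incurred on $\{h^{(i)}=1\}$ gives
$$\mathrm{exc}(P,h)\ge\frac{a\delta}3,\qquad\mathrm{exc}(Q_i,h)\ge\frac{(1-a)\delta}{3w}.$$
The conflict is therefore at least $\delta/3$, even when its infimum is over all classifiers. Since $w^K\ge1/e$, Lemma A.1 gives the lower bound
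$$\frac\delta3\cdot\frac{w^K}{1+w^K}\ge\frac1{3(e+1)(K+1)}>\frac1{12(K+1)}.$$
□

### Proof of Theorem 3.3

The bracketing argument above shows that (ii) implies (iii). Bounded convergence shows that (iii) implies (i).

Suppose that (ii) fails. By Lemma 3.1(c), there are a distribution $\mu$ and hypotheses $h^{(i)}$ whose pairwise $L^1(\mu)$ distances are bounded away from zero. Pass to a subsequence that converges weakly in $L^2(\mu)$ to a function $\bar h$, with $0\le\bar h\le1$. No further subsequence converges in norm, so
$$\liminf_i\int(h^{(i)})^2\,d\mu>\int\bar h^2\,d\mu.$$

Let $x$ have law $\mu$. Let $y$ be conditionally Bernoulli, with mean $h^{(i)}(x)$ under $Q_i$ and mean $\bar h(x)$ under $P$. Then $Q_i\to P$ setwise, but
$$\limsup_i\psi(Q_i)\le\limsup_i\int h^{(i)}(1-h^{(i)})\,d\mu<\int\bar h(1-\bar h)\,d\mu\le\psi(P).$$
The problem is not sequentially continuous. By Theorem 2.1, (i) fails. □

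### Proof of Theorem 4.1

We use a leave-one-out argument that treats all the classes at once. Add an independent trajectory with index $0$. On $\{0,\ldots,K\}$, consider the pseudometrics
$$d_k(i,l)=\sup_{h\in\mathcal H^k}|V_i(h)-V_l(h)|.$$
They are bounded by one and nondecreasing in $k$. Let $\Delta_k$ be the diameter of all $K+1$ points under $d_k$, and let $\Delta_k^{-i}$ be the diameter with point $i$ removed. In particular, $\Delta_k^{-0}=D_k$.

For $i\ne l$,
$$\Delta_k\le\Delta_k^{-i}+\Delta_k^{-l}.\tag{14}$$
Indeed, every pair other than $\{i,l\}$ omits $i$ or $l$. For the pair $\{i,l\}$, use the triangle inequality through a third point, which exists because $K\ge2$.

Consider the possibly empty intervals
$$I_{i,k}=(2\Delta_k^{-i},\ \Delta_k]\subseteq(0,1].$$
We claim that $I_{i,k}$ and $I_{l,k'}$ are disjoint whenever $i\ne l$. By symmetry, assume that $k\le k'$, and suppose that $I_{i,k}$ is nonempty. Then $\Delta_k^{-i}<\Delta_k/2$, so (14) gives
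$$2\Delta_{k'}^{-l}\ge2\Delta_k^{-l}>\Delta_k.$$
Thus $I_{l,k'}$ lies entirely above $I_{i,k}$, proving the claim.

Let $Z_i$ be the supremum over $k$ of the length of $I_{i,k}$. The claim gives $\sum_{i=0}^KZ_i\le1$. The trajectories are exchangeable, so $EZ_0\le1/(K+1)$.

For every $k$ and every $h\in\mathcal H^k$,
$$|V_0(h)-\bar V(h)|\le\Delta_k\le2D_k+Z_0.$$
Let $E_0$ denote expectation over trajectory $0$ alone. Since $E_0V_0(h)=\mathrm{err}(P,h)$, we obtain
$$|\mathrm{err}(P,h)-\bar V(h)|\le2D_k+E_0Z_0$$
simultaneously for all such $k$ and $h$. This proves (2).

Finally, apply the last inequality to the pair selected by Procedure 4.1. For any fixed $k$ and $h\in\mathcal H^k$,
$$\mathrm{err}(P,g_m)\le\bar V(h)+2D_k+1/m+E_0Z_0.$$
Taking expectations and then the infimum over $h$ and $k$ gives (3). □

## References

[1] K. L. Buescher and P. R. Kumar, "Learning by canonical smooth estimation, Part II: Learning and choice of model complexity," *IEEE Transactions on Automatic Control*, vol. 41, no. 4, pp. 557–569, 1996.

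[2] T. M. Adams and A. B. Nobel, "Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling," *The Annals of Probability*, vol. 38, no. 4, pp. 1345–1367, 2010.

[3] R. van Handel, "The universal Glivenko–Cantelli property," *Probability Theory and Related Fields*, vol. 155, pp. 911–934, 2013.

[4] A. B. Nobel, "Limits to classification and regression estimation from ergodic processes," *The Annals of Statistics*, vol. 27, no. 1, pp. 262–273, 1999.

[5] T. M. Adams and A. B. Nobel, "On density estimation from ergodic processes," *The Annals of Probability*, vol. 26, no. 2, pp. 794–804, 1998.

[6] L. Le Cam and L. Schwartz, "A necessary and sufficient condition for the existence of consistent estimates," *The Annals of Mathematical Statistics*, vol. 31, pp. 140–150, 1960.

[7] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *The Annals of Statistics*, vol. 22, no. 1, pp. 106–117, 1994.

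[8] A. B. Nobel, "Hypothesis testing for families of ergodic processes," *Bernoulli*, vol. 12, no. 2, pp. 251–269, 2006.

[9] S. Hanneke, "Learning whenever learning is possible: Universal learning under general stochastic processes," *Journal of Machine Learning Research*, vol. 22, pp. 1–116, 2021.

[10] D. Bergemann and K. H. Schlag, "Pricing without priors," *Journal of the European Economic Association*, vol. 6, pp. 560–569, 2008.

[11] H. White, "Connectionist nonparametric regression: Multilayer feedforward networks can learn arbitrary mappings," *Neural Networks*, vol. 3, no. 5, pp. 535–549, 1990.

[12] R. Meir, "Nonparametric time series prediction through adaptive model selection," *Machine Learning*, vol. 39, pp. 5–34, 2000.

[13] I. Steinwart, D. Hush, and C. Scovel, "Learning from dependent observations," *Journal of Multivariate Analysis*, vol. 100, no. 1, pp. 175–194, 2009.

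[14] G. Lugosi and A. B. Nobel, "Adaptive model selection using empirical complexities," *The Annals of Statistics*, vol. 27, no. 6, pp. 1830–1864, 1999.

[15] P. L. Bartlett, S. Boucheron, and G. Lugosi, "Model selection and error estimation," *Machine Learning*, vol. 48, pp. 85–113, 2002.

[16] S. Tu, R. Frostig, and M. Soltanolkotabi, "Learning from many trajectories," *Journal of Machine Learning Research*, vol. 25, 2024.

[17] J. M. Borwein and D. Preiss, "A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions," *Transactions of the American Mathematical Society*, vol. 303, no. 2, pp. 517–527, 1987.

[18] A. S. Kechris, *Classical Descriptive Set Theory*. New York: Springer-Verlag, 1995.
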